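\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Optimal linear prediction from the scalar products of curves and of their derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for functional data read the curves only through scalar products, and derivatives give them several scalar products instead of one. In the Gaussian functional linear model we determine, up to constants, the smallest prediction error that any such method can guarantee. The result holds for every slope, every finite family of scalar products and every covariance envelope, under a tail condition that unlabelled curves remove. The error is governed by the singular values of all signed combinations of the scalar products, and a predictor without tuning parameters attains it. For Sobolev products we obtain all the minimax exponents: a family of derivatives is rate optimal exactly when the order of the slope lies in the convex hull of their orders.
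\end{abstract}

\section{Introduction}

The possibility of differentiating the data separates functional data analysis from multivariate statistics. Derivatives are used routinely in spectrometry, where they often improve predictions (Ferraty and Vieu (2006)). Mas and Pumo (2006) put them into the linear model by writing
\begin{equation}\label{MP}
y_i=\ip{\phi}{X_i}_W+\ip{\psi}{X_i'}_{L^2}+\varepsilon_i ,
\end{equation}
where $W$ is the Sobolev space of order one on $[0,1]$. They proposed a doubly penalized predictor and left the question of optimality open. Hooker and Shang (2020) gave tests for choosing among derivatives.

It is not obvious why a derivative should help. It is a function of the curve, and (\ref{MP}) is the ordinary linear model on $W$ with slope $\theta=\phi+D^*\psi$, where $Dx=x'$. An observation in the introduction of Mas and Pumo suggests the right question. The usual methods compute the integrals $\int X_iX_j$ and ignore the other functional features of the data. Their own predictor is a function of the responses and of the \emph{two} matrices
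\begin{equation}\label{two}
\Big(\int X_iX_j\Big)_{i,j},\qquad \Big(\int X_i'X_j'\Big)_{i,j}.
\end{equation}
We therefore ask how well \emph{any} procedure can predict from several matrices of scalar products, and when the second matrix adds something to the first.

Earlier results answer neighbouring questions. Minimax rates for unrestricted procedures are due to Crambes, Kneip and Sarda (2009), Cardot and Johannes (2010) and Cai and Yuan (2012). With a single scalar product the procedures are rotation invariant, which is the source of the lower bounds of Ng (2004) and Warmuth et al.\ (2024). In that setting Kim et al.\ (2026) proved that principal component regression dominates all monotone spectral filters. Multiple kernel learning combines several matrices (Lanckriet et al.\ (2004)), and its rates are known over smoothness classes, typically under incoherence between the kernels (Suzuki and Sugiyama (2013)). Neither tool is available for (\ref{two}). A curve determines its derivative, and the only linear bijections preserving both products are the sign changes of the cosine coefficients.

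In this article we answer the question for any finite family of scalar products, which need not commute with each other or with the covariance. The lower bound holds for each fixed slope and against all measurable procedures. It uses Tverberg's theorem in the way Knill, Laflamme and Viola (2000) did to build quantum error correcting codes (see also Li and Poon (2008)). The new difficulty is that our ``code'' has to carry a prescribed signal. The matching predictor extracts principal components from \emph{indefinite} combinations of the matrices, and we show that the negative weights cannot be dispensed with.

The next three sections give the notation, the model and the predictor. The main results are then stated and applied to derivatives. All proofs are gathered in the last section.

\section{About operators and singular values}

Let $H$ be a real separable Hilbert space of infinite dimension, with scalar product $\ip{\cdot}{\cdot}$. We write $(x\otimes x)(z)=\ip{x}{z}x$, and $\Sigma\preceq\Gamma$ when $\Gamma-\Sigma$ is positive. A covariance is a positive trace class operator.

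\textbf{Singular values}: For a compact selfadjoint $A$, let $s_1(A)\ge s_2(A)\ge\dots$ be the absolute values of its eigenvalues. If $R$ has rank at most $k$ and $\|\cdot\|_{\rm tr}$ is the trace norm, then
\begin{equation}\label{EY}
s_{k+1}(A)\le\|A-R\|,\qquad \sum_{i>k}s_i(A)\le\|A-R\|_{\rm tr}.
\end{equation}

\textbf{Domination}: By the lemma of Douglas (1966), $\Sigma\preceq\Gamma$ if and only if $\Sigma^{1/2}=\Gamma^{1/2}V$ with $\|V\|\le1$. Likewise $x\otimes x\preceq\Gamma$ if and only if $x=\Gamma^{1/2}v$ with $\|v\|\le1$. Hence, for every bounded selfadjoint $Q$,
\begin{equation}\label{mono}
\Sigma\preceq\Gamma\ \Longrightarrow\ s_k(\Sigma^{1/2}Q\Sigma^{1/2})\le s_k(\Gamma^{1/2}Q\Gamma^{1/2})\quad\text{for all }k .
\end{equation}

\section{The model}

We consider
\[
y_i=\ip{\theta}{X_i}+\varepsilon_i,\qquad 1\le i\le n,
\]
with $\theta\in H$, and we wish to predict $y^*=\ip{\theta}{X_0}$ for a new curve $X_0$. Throughout we assume:

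\medskip
$\mathbf{A1}$: the $X_a$ are $\mathcal N(0,\Sigma)$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent.
\medskip

Fix bounded selfadjoint operators $Q_1,\dots,Q_m$ on $H$, and set $Q_w=\sum_jw_jQ_j$ for $w\in\R^m$. In (\ref{two}), $H=W$, $\ip{Q_1x}{z}=\int xz$ and $\ip{Q_2x}{z}=\int x'z'$.

\begin{definition}
A $Q$-predictor is a measurable, possibly randomized, function of $y_1,\dots,y_n$ and of the numbers $\ip{Q_jX_a}{X_b}$, $1\le j\le m$, $0\le a,b\le n$.
\end{definition}

The class contains ridge regression, principal component regression and partial least squares in any of the products. It also contains kernel and nearest neighbour rules for the associated semi-metrics, the predictor of Mas and Pumo, and every cross-validated combination of these. A method using a fixed basis or a roughness penalty on the slope is covered only if the corresponding form is added to the list.

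Let $r(\tilde y;\Sigma,\theta)=\E(\tilde y-y^*)^2$. Given a covariance $\Gamma$, called the \emph{envelope}, we study
\[
R_n(\Gamma,\theta)=\sup_{\Sigma\preceq\Gamma}\ \inf_{\tilde y}\ r(\tilde y;\Sigma,\theta),
\]
where $\tilde y$ runs over the $Q$-predictors. The infimum is inside, so $\tilde y$ may be designed with full knowledge of $\Sigma$, $\theta$ and $\sigma$. Its only handicap is that it sees the curves through their scalar products.

\section{Estimation procedure}

\subsection{A common principal subspace}

From $\ell$ curves we form the matrices $G_w=\ell^{-1}(\ip{Q_wX_a}{X_b})_{1\le a,b\le\ell}$. One subspace can serve as a principal subspace for all of them.

\begin{proposition}\label{common}
For $1\le N<\ell$ there is an orthogonal projector $P_N$ of $\R^\ell$, of rank at most $mN$ and depending measurably on these matrices, such that
\begin{equation}\label{PN}
\|(I-P_N)G_w\|\le m\,s_{N+1}(G_w)\qquad\text{for all }w\in\R^m .
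\end{equation}
\end{proposition}

When $s_{N+1}(G_w)>0$ for all $w\ne0$ the construction is explicit. Choose $w^1,\dots,w^m$ with maximal determinant subject to $s_{N+1}(G_{w^i})\le1$, and pool the $N$ eigenvectors of each $G_{w^i}$ whose eigenvalues are largest in absolute value. The $w^i$ may have coordinates of both signs. This is reminiscent of contrastive PCA (Abid et al.\ (2018)), which subtracts the covariances of two samples.

\subsection{Definition of the predictor}

Let $n\ge48m^2$, and let $J$ be the largest integer with $2^J\le n/(48m^2)$. Take disjoint subsamples: the first $\ell=\lfloor n/4\rfloor$ observations, a second part of size $\lfloor n/2\rfloor$, and blocks of sizes $n_k=\lfloor n/2^{k+3}\rfloor$, $0\le k\le J$. The first part gives the spaces of linear functionals
\[
\mathcal L_N=\mathrm{span}\Big\{x\mapsto\sum_{a\le\ell}c_a\ip{Q_jX_a}{x}:\ c\in\mathrm{range}\,P_N,\ 1\le j\le m\Big\},
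\]
of dimension at most $m^2N$.

\begin{definition}
Let $\hat f_N$ be a least squares fit in $\mathcal L_N$ on the second part. Set $\hat g_{J+1}=0$. For $k=J,\dots,0$, let $\hat g_k$ be a least squares fit in $\mathrm{span}(\hat f_{2^k},\hat g_{k+1})$ on block $k$. The predictor is $\hat y=\hat g_0(X_0)$.
\end{definition}

The last step is a recursive form of stacking (Breiman (1996)). Clearly $\hat y$ is a $Q$-predictor, and it involves none of $\Gamma,\Sigma,\theta,\sigma$. If further unlabelled copies of $X$ are available, we add them to the first part, which increases $\ell$.

\section{Main results and comments}

Put $A_w=\Gamma^{1/2}Q_w\Gamma^{1/2}$ and $s_k(w)=s_k(A_w)$. The curves \emph{masked at level $N$} are the elements of
\begin{equation}\label{mask}
\M_N=\big\{x:\ x\otimes x\preceq\Gamma,\ \ |\ip{Q_wx}{x}|\le s_{N+1}(w)\ \text{ for all }w\in\R^m\big\}.
\end{equation}
Such a curve is a possible mode of variation of $X$ that no combination of the products lifts above the $(N+1)$th principal component. Define
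\[
B(N)=\max_{x\in\M_N}\ip{\theta}{x}^2,\qquad
\Phi_n=\min_{N\ge0}\Big\{B(N)+\frac{\sigma^2N}{n}\Big\}.
\]
The sequence $B$ is nonincreasing and $B(0)=\ip{\Gamma\theta}{\theta}$. Our last assumption concerns only the singular values of index at least $n$:
\[
\mathbf{A2}:\quad \sum_{k>n}s_k(w)\le K\,n\,s_n(w)\quad\text{for all }w\in\R^m .
\]
It holds for envelopes of rank at most $n$, and for the Sobolev envelopes of Corollary \ref{nogain} below.

\begin{theorem}\label{main}
There are constants $c,C>0$, depending only on $m$, such that the following holds for all $Q_1,\dots,Q_m$, $\Gamma$, $\theta$, $\sigma$ and $n$.
\begin{enumerate}
\item[(i)] $R_n(\Gamma,\theta)\ge c\,\Phi_n$, even if the predictors also receive the scalar products involving any finite number of unlabelled curves.
\item[(ii)] If $\mathbf{A2}$ holds and $\sigma^2/n\le\Phi_n\le\sigma^2/(96m^2)$, then
\[
c\,\Phi_n\le R_n(\Gamma,\theta)\le\sup_{\Sigma\preceq\Gamma}r(\hat y;\Sigma,\theta)\le C(1+K)\,\Phi_n .
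\]
\item[(iii)] With sufficiently many unlabelled curves, (ii) holds without $\mathbf{A2}$ and with $C$ in place of $C(1+K)$.
\end{enumerate}
\end{theorem}

The restriction on $\Phi_n$ is met for all large $n$ as soon as $B(0)>0$ and $B(N)\to0$. The upper bounds come from an inequality that needs no tail condition. Let
\[
\rho_{N}(w)=s_{N+1}(w)+\frac1\ell\sum_{k>N}s_k(w),
\]
and define $\M_{N,\ell}$ and $B_\ell(N)$ by putting $\rho_N(w)$ in place of $s_{N+1}(w)$ in (\ref{mask}).

\begin{proposition}\label{upper}
For $n\ge48m^2$ and all $\Sigma\preceq\Gamma$, with $C$ depending only on $m$,
\[
r(\hat y;\Sigma,\theta)\le C\min_{0\le N\le n/(96m^2)}\Big\{B_\ell(N)+\frac{\sigma^2(N+1)}{n}\Big\}.
\]
\end{proposition}

The covariance is often assumed injective, as in Mas and Pumo (2006). The lower bound survives this restriction.

\begin{proposition}\label{inj}
Suppose that $A_w$ has infinite rank for all $w\neq0$. Then Theorem \ref{main}(i) holds with the supremum restricted to those $\Sigma\preceq\Gamma$ for which $\Gamma-\Sigma$ has finite rank and $\Sigma\succeq\gamma^2\Gamma$ for some $\gamma>0$.
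\end{proposition}

\begin{remark}
The theorem is pointwise in the slope and uniform over the covariances below $\Gamma$. A particular $\Sigma$ may be easier than its envelope. We have not optimized the dependence on $m$, and we do not determine $R_n$ when $\mathbf{A2}$ fails and there are no unlabelled curves.
\end{remark}

\section{An application to derivatives}

Let $e_1=1$ and $e_k(s)=\sqrt2\cos((k-1)\pi s)$ for $k\ge2$. Let $\kappa_k=(1+\pi^2(k-1)^2)^{1/2}$, so that $k\le\kappa_k\le\pi k$. For $x=\sum x_ke_k$ and $t\in\R$ put $\|x\|_t^2=\sum\kappa_k^{2t}x_k^2$. This defines spaces $H^t$ with $H^0=L^2$ and $H^1=W$ isometrically.

Take $H=H^q$ with $q\ge0$, and a finite set $T\subset(-\infty,q]$ with smallest element $t_-$ and largest element $t_+$. A \emph{$T$-predictor} is a $Q$-predictor for the scalar products of the spaces $H^t$, $t\in T$. Knowing (\ref{two}) corresponds to $T=\{0,1\}$. For $p\le q$ let
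\[
\mathcal P(p,q)=\big\{(\Sigma,\theta):\ \E\|X\|_q^2\le1,\ \ |\ip{\theta}{x}|\le\|x\|_p\text{ for all }x\in H\big\}.
\]
We call $p$ the order of the slope. Model (\ref{MP}) has order $1$, a slope function in $L^2$ has order $0$, and smoother slope functions have negative order.

\begin{theorem}\label{hull}
For fixed $\sigma,p,q,T$, the minimax risk of $T$-predictors over $\mathcal P(p,q)$ is of exact order $n^{-a/(a+1)}$, where
\[
a=\begin{cases}
2(q-t_-)+1&\text{if }p<t_-,\\
2(q-p)+1&\text{if }t_-\le p\le t_+,\\
2(q-p)+\dfrac{q-p}{q-t_+}&\text{if }p>t_+ .
\end{cases}
\]
It is attained by $\hat y$, which depends on neither $p$ nor $q$. For unrestricted predictors the exponent is $2(q-p)+1$. Thus $T$-predictors are rate optimal if and only if $t_-\le p\le t_+$.
\end{theorem}

The unrestricted exponent is the classical one and is included for comparison. Table \ref{tab} displays the case of curves in $W$. For every $0<p<1$, the $L^2$ and $W$ products together are polynomially better than either of them alone, however it is used. For $p\le0$ the derivative does not improve the rate.

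\begin{table}[h]
\begin{center}
\begin{tabular}{|l|cccc|}\hline
Information used & $p=1$ & $p=1/2$ & $p=0$ & $p=-1$\\\hline
$L^2$ product & $1$ & $n^{-3/5}$ & $n^{-3/4}$ & $n^{-3/4}$\\
$W$ product & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Both products & $n^{-1/2}$ & $n^{-2/3}$ & $n^{-3/4}$ & $n^{-3/4}$\\
The curves themselves & $n^{-1/2}$ & $n^{-2/3}$ & $n^{-3/4}$ & $n^{-5/6}$\\\hline
\end{tabular}
\end{center}
\caption{Minimax prediction rates over $\mathcal P(p,1)$.}\label{tab}
\end{table}

The gain comes from curves with a feature much sharper than their background. It disappears, for every slope, when the envelope has homogeneous smoothness. For $\nu>q+1/2$ let $\Gamma_\nu$ be the covariance of $\sum_k\kappa_k^{-\nu}\xi_ke_k$, where the $\xi_k$ are independent $\mathcal N(0,1)$.

\begin{corollary}\label{nogain}
Suppose $c_1\Gamma_\nu\preceq\Gamma\preceq c_2\Gamma_\nu$ with $c_1,c_2>0$, and let $\theta\ne0$. For all large $n$, the values of $R_n(\Gamma,\theta)$ for $T$ and for $\{t_-\}$ agree up to a factor independent of $n$ and $\theta$.
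\end{corollary}

Finally, negative weights matter already for the pair (\ref{two}). The example is a constant level observed under narrow-band fringes.

\begin{proposition}\label{neg}
Let $Q_1,Q_2$ be the forms in (\ref{two}), $\sigma=1$ and $\ip{\theta}{x}=\int x$. Let $\Gamma$ be the covariance of $\xi_1e_1+\sum_{n^2<k\le n^2+n}\xi_ke_k$. Then $\sup_{\Sigma\preceq\Gamma}r(\hat y;\Sigma,\theta)=O(1/n)$. On the other hand, restricting (\ref{mask}) to $w\in[0,\infty)^2$ would give $\Phi_n=1$. Moreover, for each such $w$, the predictors based on $Q_w$ alone have $R_n(\Gamma,\theta)\ge c$, with $c>0$ universal.
\end{proposition}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. Until the last subsection they depend only on $m$.

\subsection{Preliminary facts}

\textbf{Fact 1}: (a) If a point of $\R^m$ lies in the convex hull of each of $m+1$ sets, it lies in the convex hull of $m+1$ points, one from each set (B\'ar\'any (1982)). (b) Any family of $(d-1)(m+1)+1$ points of $\R^m$ can be split into $d$ subfamilies whose convex hulls have a common point (Tverberg (1966)).

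\medskip\noindent
\textbf{Fact 2}: Let $\varphi$ be continuous on $\R^m$ and positive off the origin, with $\varphi(\lambda w)=|\lambda|\varphi(w)$. There is a basis $w^1,\dots,w^m$ with $\varphi(w^i)\le1$ in which the coordinates of any $w$ are at most $\varphi(w)$ in absolute value.

Indeed, maximize $|\det(w^1,\dots,w^m)|$ over the compact set $\{\varphi\le1\}^m$ and use Cramer's rule. This is Auerbach's argument, or the barycentric spanner of Awerbuch and Kleinberg (2008).

\medskip\noindent
\textbf{Fact 3}: (a) Let $1/\eta$ be the smallest singular value of an $\ell\times N$ matrix with independent $\mathcal N(0,1/\ell)$ entries, where $\ell\ge12N$. Then $\E\eta^2\le C$. For $N=1$ the expectation is $\ell/(\ell-2)$. For $N\ge2$ we have $\mathbb P(\eta\ge3\lambda)\le\lambda^{-(\ell-N+1)}$ (Halko, Martinsson and Tropp (2011), Proposition A.3).

(b) The empirical covariance of $\ell$ independent $\mathcal N(0,S)$ vectors has expected norm at most $C(\|S\|+\ell^{-1}\tr S)$ (Koltchinskii and Lounici (2017)).

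\medskip\noindent
\textbf{Fact 4}: For a linear functional $f$ put $\mathcal E(f)=\E(f(X)-\ip{\theta}{X})^2$. Let $\mathcal L$ be a fixed space of such functionals, of dimension at most $d$, and let $b=\min_{\mathcal L}\mathcal E$. A least squares fit $\hat f\in\mathcal L$ on $n'\ge2d+2$ observations satisfies
\[
\sigma^2+\E\,\mathcal E(\hat f)\le(\sigma^2+b)(1+2d/n').
\]
Indeed, the residual of the best element of $\mathcal L$ is $\mathcal N(0,\sigma^2+b)$ and independent of the regressors. The mean of the inverse Wishart law then gives $\E\,\mathcal E(\hat f)=b+(\sigma^2+b)d'/(n'-d'-1)$, where $d'\le d$ is the rank of their covariance.

\medskip\noindent
\textbf{Fact 5}: Let $y_i=\beta\cdot z_i+\varepsilon_i$, $1\le i\le n$, with independent $z_a\sim\mathcal N(0,I_d)$, and let $\delta^2\le\sigma^2/n$. For any predictor of $\beta\cdot z_0$ based on the $y_i$ and all the $z_a$, the risk averaged over $\beta\in\{-\delta,\delta\}^d$ is at least $d\delta^2/30$.

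This is Assouad's argument. The Bayes risk is $\sum_k\E\,\mathrm{Var}(\beta_k\mid\text{data})$. Reveal the coordinates of $\beta$ other than $\beta_k$. With probability at least $1/2$ we have $\sum_{i=1}^nz_{ik}^2\le2n$. On this event any estimate of $\beta_k$ misses its sign with probability at least $\mathbb P(\mathcal N(0,1)>\sqrt2)>1/15$, and a miss costs at least $\delta^2$.

\medskip
\begin{proof}[Proof of Proposition \ref{common}]
Apply Fact 2 to $\varphi(w)=s_{N+1}(G_w)+\epsilon|w|$. Let $P$ project on the span of the $N$ leading eigenvectors of all the $G_{w^i}$. Then $\|(I-P)G_{w^i}\|\le1$, so $\|(I-P)G_w\|\le m\varphi(w)$ for every $w$. The projectors of rank at most $mN$ form a compact set, and a limit point as $\epsilon\to0$ satisfies (\ref{PN}). Condition (\ref{PN}) is closed jointly in the matrices and the projector, so a Borel selection exists.
\end{proof}

\subsection{Outline of the proof of Theorem \ref{main}}

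For the lower bound we start from a masked curve. We build around it a $d$-dimensional design on which the $m$ forms are exact multiples of one Euclidean product (Lemma \ref{code}). On this design every $Q$-predictor is rotation invariant, so it has to estimate $d$ coefficients. For the upper bound we show that the directions missed by $\mathcal L_N$ are masked, up to a random factor with bounded mean (Lemma \ref{bias}).

\subsection{Proof of the main Theorem}

Write $A_j=\Gamma^{1/2}Q_j\Gamma^{1/2}$, $u=\Gamma^{1/2}\theta$ and $\pi(f)=(\ip{A_jf}{f})_{j\le m}\in\R^m$. Call $f$ and $g$ \emph{totally orthogonal} if $\ip{f}{g}=0$ and $\ip{A_jf}{g}=0$ for all $j$. Both $\pi$ and $\|\cdot\|^2$ are additive over pairwise totally orthogonal vectors. Let $C_1=2(m+1)^4$.

\begin{lemma}\label{code}
Let $d\ge1$ and $x\in\M_{C_1d}$. There are pairwise totally orthogonal vectors $f_1,\dots,f_d$ of norm at most $1$ such that
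\[
\pi(f_1)=\dots=\pi(f_d),\qquad \ip{u}{f_1}^2=\ip{\theta}{x}^2/2 .
\]
\end{lemma}

\begin{proof}
Write $x=\Gamma^{1/2}v$ with $\|v\|\le1$. Then $\ip{u}{v}=\ip{\theta}{x}$ and $|w\cdot\pi(v)|\le s_{C_1d+1}(w)$ for all $w$.

\emph{First step.} Let $F$ be a closed subspace of codimension $h\le(m+1)^4d$, with projector $P_F$. We claim that
\begin{equation}\label{conv}
\pi(v)\in\mathrm{conv}\{\pm\pi(f):\ f\in F,\ \|f\|\le1\}.
\end{equation}
The $A_j$ are compact, so $\pi$ is weakly continuous on the unit ball and the set on the right is compact. Its support function at $w$ is $\|P_FA_wP_F\|$. The operator $A_w-P_FA_wP_F$ has rank at most $2h\le C_1d$. By (\ref{EY}),
\[
\|P_FA_wP_F\|\ge s_{C_1d+1}(w)\ge w\cdot\pi(v),
\]
which proves (\ref{conv}). By Carath\'eodory's theorem, $m+1$ vectors of the unit ball of $F$, each with a sign, suffice in (\ref{conv}). We call such a family a batch.

\emph{Second step.} Let $L=(d-1)(m+1)+1$. Choose $(m+1)L$ batches in succession. Each time, $F$ is the space of vectors that are orthogonal to $u$ and totally orthogonal to $v$ and to all vectors of the earlier batches. This is allowed, since its codimension is at most
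\[
1+(m+1)\big[1+(m+1)((m+1)L-1)\big]\le(m+1)^3L\le(m+1)^4d .
\]
Divide the batches into $L$ groups of $m+1$. In group $l$, Fact 1(a) selects one vector $h_i$ from each batch, with its sign $\varsigma_i$, and convex weights $\lambda_i$ such that $\pi(v)=\sum_i\lambda_i\varsigma_i\pi(h_i)$. The $h_i$ come from different batches, so they are totally orthogonal. Put $g_l^\pm=\sum_{i:\,\varsigma_i=\pm1}\sqrt{\lambda_i}\,h_i$. Then
\begin{equation}\label{pm}
\pi(v)+\pi(g_l^-)=\pi(g_l^+),\qquad\|g_l^\pm\|\le1 .
\end{equation}
The vectors $v,g_1^+,g_1^-,\dots,g_L^+,g_L^-$ are pairwise totally orthogonal, and the $g_l^\pm$ are orthogonal to $u$.

\emph{Third step.} Apply Fact 1(b) to the points $\pi(g_l^+)$. It gives a partition $I_1,\dots,I_d$ of $\{1,\dots,L\}$ and convex weights $(\mu_l)_{l\in I_k}$ such that $\sum_{l\in I_k}\mu_l\pi(g_l^+)$ does not depend on $k$. Set
\[
f_1=\frac1{\sqrt2}\Big(v+\sum_{l\in I_1}\sqrt{\mu_l}\,g_l^-\Big),\qquad
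f_k=\frac1{\sqrt2}\sum_{l\in I_k}\sqrt{\mu_l}\,g_l^+\quad(k\ge2).
\]
By (\ref{pm}), $2\pi(f_k)$ equals this common point for every $k$, including $k=1$. The other properties follow from the orthogonality relations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take $x\in\M_{C_1d}$ attaining $B(C_1d)$, and the vectors of Lemma \ref{code}. For $\alpha\in[0,1]$ consider the design
\begin{equation}\label{design}
X=\alpha\sum_{k\le d}z_k\Gamma^{1/2}f_k,\qquad z\sim\mathcal N(0,I_d).
\end{equation}
Its covariance is dominated by $\Gamma$, because $\sum f_k\otimes f_k\preceq I$. For independent copies,
\[
\ip{Q_jX_a}{X_b}=\alpha^2\ip{A_jf_1}{f_1}\;z_a\cdot z_b,\qquad\ip{\theta}{X_a}=\beta\cdot z_a,
\]
where $\beta_k=\alpha\ip{u}{f_k}$. Choose $\alpha$ so that $|\beta|^2=\min\{B(C_1d)/2,\ \sigma^2d/n\}$.

A $Q$-predictor is now a function of the $y_i$ and the $z_a\cdot z_b$, with or without unlabelled curves. Rotating $\beta$ and all the $z_a$ together shows that the risk of this function in the model of Fact 5 depends on $\beta$ only through $|\beta|$. It therefore equals the average risk over $\{\pm|\beta|/\sqrt d\}^d$, which is at least $|\beta|^2/30$. Hence
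\begin{equation}\label{low}
R_n\ge\tfrac1{60}\min\{B(C_1d),\ \sigma^2d/n\}\qquad\text{for all }d\ge1 .
\end{equation}
We may assume $u\neq0$. The same argument with $d=1$ and $f_1=u/\|u\|$ gives $R_n\ge\frac1{30}\min\{B(0),\sigma^2/n\}$.

Let $d\ge1$ be the smallest integer with $B(C_1d)\le\sigma^2d/n$. Then
\[
\Phi_n\le\min\{B(0),\ (C_1+1)\sigma^2d/n\}.
\]
If $d=1$ the last lower bound concludes. If $d\ge2$, (\ref{low}) applied to $d-1$ gives $R_n\ge\sigma^2d/(120n)$.
\end{proof}

We turn to the upper bound.

\begin{lemma}\label{bias}
If $\Sigma\preceq\Gamma$, $N\ge1$ and $\ell\ge12N$, then $\E\min_{\mathcal L_N}\mathcal E\le C\,B_\ell(N)$.
\end{lemma}

\begin{proof}
Write $X_a=\Sigma^{1/2}\zeta_a$, where the $\zeta_a$ are independent Gaussian white noises on $H$. Let $Y$ be the $\ell\times\infty$ matrix with rows $\zeta_a/\sqrt\ell$. It will only appear multiplied by Hilbert-Schmidt operators, and such products are well defined. With $\tilde A_w=\Sigma^{1/2}Q_w\Sigma^{1/2}$ we have $G_w=Y\tilde A_wY^*$. The map $\ip{\xi}{X}\mapsto\Sigma^{1/2}\xi$ is an isometry for the mean square norm, so
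\begin{equation}\label{dual}
\min_{\mathcal L_N}\mathcal E=\sup_{v\in E}\ip{\theta}{\Sigma^{1/2}v}^2,\qquad
E=\{v:\ \|v\|\le1,\ P_NY\tilde A_wv=0\text{ for all }w\}.
\end{equation}
Consider the random seminorm $\chi(w)=\sup_{v\in E}|\ip{\tilde A_wv}{v}|$.

Fix $w$. Let $\Pi$ project on $N$ leading eigenvectors of $\tilde A_w$, ordered by the absolute value of the eigenvalue. Put
\[
S=\tilde A_w(I-\Pi),\qquad Y_1=Y\Pi,\qquad\tau=\|S\|+\big\|Y|S|^{1/2}\big\|^2 ,
\]
and let $1/\eta$ be the smallest singular value of $Y_1$, seen as an $\ell\times N$ matrix. The norms of $S$, $YS$ and $YSY^*$ are at most $\tau$. Since $G_w=Y_1\tilde A_wY_1^*+YSY^*$, (\ref{EY}) and (\ref{PN}) give $\|(I-P_N)G_w\|\le m\tau$.

Let $v\in E$, and choose $\omega\in\R^\ell$ with $Y_1^*\omega=\Pi v$ and $|\omega|\le\eta$. Then
\[
Y\tilde A_wv=Y_1\tilde A_w\Pi v+YSv=G_w\omega-YSY^*\omega+YSv .
\]
The left side is fixed by $I-P_N$, so $|Y\tilde A_wv|\le((m+1)\eta+1)\tau$. Moreover
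\[
\ip{\tilde A_wv}{v}=\ip{\tilde A_w\Pi v}{Y_1^*\omega}+\ip{Sv}{v}=(Y\tilde A_wv-YSv)\cdot\omega+\ip{Sv}{v}.
\]
Therefore $\chi(w)\le(m+1)(1+\eta)^2\tau$. The variables $\eta$ and $\tau$ are independent because $\Pi S=0$. Fact 3 and (\ref{mono}) yield $\E\chi(w)\le C\rho_N(w)$.

To make this uniform in $w$, apply Fact 2 to the deterministic function $\rho_N(w)+|w|/k$, and let $\Lambda_k=\sum_i\chi(w^i)$ for the resulting basis. Then $\E\Lambda_k\le C$, and $\chi(w)\le\Lambda_k(\rho_N(w)+|w|/k)$ for all $w$. Thus $\Lambda=\liminf_k\Lambda_k$ satisfies $\chi\le\Lambda\rho_N$ almost surely, and $\E\Lambda\le C$ by Fatou's lemma. For $v\in E$ the curve $(1+\Lambda)^{-1/2}\Sigma^{1/2}v$ consequently belongs to $\M_{N,\ell}$. So (\ref{dual}) is at most $(1+\Lambda)B_\ell(N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Let $N=2^k$ with $k\le J$. Then $\ell\ge12N$ and $\lfloor n/2\rfloor\ge2m^2N+2$. Fact 4, applied conditionally on the first part, and Lemma \ref{bias} give
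\[
\E\,\mathcal E(\hat f_N)\le C\big(B_\ell(N)+\sigma^2N/n\big).
\]
Each block has size $n_i\ge6$ and is independent of the two functionals fitted on it. Applying Fact 4 to the blocks $k,k-1,\dots,0$, we get
\[
\sigma^2+\E\,\mathcal E(\hat g_0)\le\big(\sigma^2+\E\,\mathcal E(\hat f_N)\big)\prod_{i\le k}(1+4/n_i).
\]
Since $\sum_{i\le k}1/n_i\le32N/n\le1$, the product is at most $1+CN/n$. This proves the bound for such $N$. Any $1\le N\le n/(96m^2)$ can be rounded up to one of them, because $B_\ell$ is nonincreasing. For $N=0$, compare $\hat g_0$ with the zero functional, for which $\mathcal E(0)\le B_\ell(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
The assumption on $\Phi_n$ implies that $n\ge96m^2$ and that a minimizer $N$ in its definition satisfies $N\le n/(96m^2)$. Under $\mathbf{A2}$, since $\ell\ge n/5$,
\[
\rho_N(w)\le s_{N+1}(w)+\tfrac5n\big(ns_{N+1}(w)+Kns_n(w)\big)\le(6+5K)s_{N+1}(w).
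\]
Rescaling the curves gives $B_\ell(N)\le(6+5K)B(N)$, and (ii) follows from (i) and Proposition \ref{upper}. Without $\mathbf{A2}$, the compact sets $\M_{N,\ell}$ decrease to $\M_N$ as $\ell\to\infty$. Hence $B_\ell(N)\le B(N)+\Phi_n$ for large $\ell$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{inj}]
We perturb the design (\ref{design}). Let $F$ be the space of vectors orthogonal to $u$ and totally orthogonal to all the $f_k$, and let $P$ be its projector. With an independent white noise $\zeta$ and $0\le\gamma<1$, put
\[
X^\gamma=\Gamma^{1/2}\Big(\alpha\sqrt{1-\gamma^2}\sum_kz_kf_k+\gamma(I-P)\zeta+P\zeta\Big).
\]
Since $\sum f_k\otimes f_k\preceq I-P$, its covariance lies between $\gamma^2\Gamma$ and $\Gamma$. It differs from $\Gamma$ by a finite rank operator. At $\gamma=0$ the responses are those of (\ref{design}), and the scalar products only receive an independent additive term. So the optimal risk at $\gamma=0$ is at least $|\beta|^2/30$. We show that this persists as $\gamma\to0$.

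First we use an argument going back to Amitsur (1965). Given a finite dimensional $U\subset F$, choose $h\in F$ maximizing the rank of the map $w\mapsto PA_wh$ modulo $U$. Suppose $w\ne0$ is in its kernel. For every $h'\in F$, the vector $PA_wh'$ must lie in $U+\mathrm{span}_j(PA_jh)$, since otherwise $h+\epsilon h'$ would give a larger rank for small $\epsilon\neq0$. Then $PA_wP$ and $A_w$ have finite rank, a contradiction. The map is thus injective. By induction we obtain vectors $h_a\in F$, one for each observed curve, such that all the $PA_jh_a$ are linearly independent. Let $F_0$ be the span of the $h_a$ and the $PA_jh_a$.

Condition on the $z_a$ and on the components of the $\zeta_a$ orthogonal to $F_0$. The array $G^\gamma=(\ip{Q_jX^\gamma_a}{X^\gamma_b})_{j,\,a\le b}$ is a polynomial of degree two in the remaining components $k_a\in F_0$, with coefficients continuous in $\gamma$. Its quadratic part is $(\ip{A_jk_a}{k_b})_{j,\,a\le b}$, whose differential at $(h_a)$ is onto by the linear independence above. Some maximal minor of the Jacobian of $G^0$ is therefore a nonzero polynomial, and $G^0$ is a submersion almost everywhere.

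If smooth maps converge locally in $C^1$ to an almost everywhere submersion, the images of an absolutely continuous law converge in total variation (Alexandrova, Bogachev and Pilipenko (1999)). Conditionally, the responses are independent of $G^\gamma$ and Gaussian, with variance $\sigma^2$ and converging means. Hence the joint law of $\beta\cdot z_0$, the responses and $G^\gamma$ converges in total variation as $\gamma\to0$.

Finally $\ip{\theta}{X_0^\gamma}\to\beta\cdot z_0$ in mean square, so we may take $\beta\cdot z_0$ as the target. Truncating the predictor and the target to $[-\lambda,\lambda]$ lowers the loss and bounds it by $4\lambda^2$. Letting $\gamma\to0$ and then $\lambda\to\infty$ shows that the lower limit of the optimal risk is at least $|\beta|^2/30$. The proof of Theorem \ref{main}(i) now applies unchanged.
\end{proof}

\subsection{Proofs of the results on derivatives}

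Constants may now depend on $p,q,T$, on $\sigma$ in Theorem \ref{hull}, and on $\nu,c_1,c_2$ in Corollary \ref{nogain}. Here $m=|T|$, and $Q_t$ is diagonal with entries $\kappa_k^{2(t-q)}$. By H\"older's inequality $t\mapsto\log\|x\|_t$ is convex, and we refer to this as interpolation.

\begin{lemma}\label{powers}
For all $N\ge1$ and $w\in\R^T$, at least $N+1$ indices $k$ satisfy $\kappa_k\le30mN$ and $|\sum_tw_t\kappa_k^{2t}|\ge c\sum_t|w_t|N^{2t}$.
\end{lemma}

\begin{proof}
Let $J_i=[20i,20i+10]$, $1\le i\le m$. A nonzero combination of $m$ distinct powers has at most $m-1$ positive zeros. So the continuous homogeneous function $b\mapsto\max_i\min_{z\in J_i}|\sum_tb_tz^{2t}|$ is positive off the origin, and it is at least $c\sum|b_t|$. Take $b_t=w_tN^{2t}$. Since $\kappa_{k+1}-\kappa_k\le\pi$, each $J_i$ contains at least $3N$ of the points $\kappa_k/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hull}]
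\emph{Upper bound.} Let $(\Sigma,\theta)\in\mathcal P(p,q)$ and take $\Gamma=\Sigma$, so that $\tr\Gamma\le1$. Deleting the first $h$ diagonal entries of $Q_t$ and using (\ref{EY}) gives
\[
\sum_{k>h}s_k(\Gamma^{1/2}Q_t\Gamma^{1/2})\le(h+1)^{-2(q-t)} .
\]
Take $h=\lfloor N/2\rfloor$ with $1\le N\le\ell$. The $(N+1)$th singular value is at most $2/N$ times this sum. Hence every $x\in\M_{N,\ell}$ satisfies
\begin{equation}\label{box}
\|x\|_q\le1,\qquad\|x\|_t^2\le CN^{-2(q-t)-1}\quad(t\in T).
\end{equation}
If $p<t_-$, use $\|x\|_p\le\|x\|_{t_-}$. If $t_-\le p\le t_+$, interpolate between $t_-$ and $t_+$. If $p>t_+$, interpolate between $t_+$ and $q$. In each case $\|x\|_p^2\le CN^{-a}$, so $B_\ell(N)\le CN^{-a}$. Apply Proposition \ref{upper} with $N=\lceil n^{1/(a+1)}\rceil$ if $a>0$, and with $N=1$ if $a=0$.

\emph{Lower bound.} Let $N=\lceil n^{1/(a+1)}\rceil$. In the three cases respectively, put
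\[
x_*=N^{t_--q-1/2}e_1,\qquad x_*=N^{-q-1/2}e_N,\qquad x_*=M^{-q}e_M,
\]
where $M=\lceil N^{1+1/(2(q-t_+))}\rceil\ge N$. In each case $\|x_*\|_q\le C$, the second inequality of (\ref{box}) holds, and $\|x_*\|_p^2\ge cN^{-a}$.

Let $\Gamma^{(N)}$ be the covariance of $c_0N^{-q-1/2}\sum_{\kappa_k\le30mN}\xi_ke_k$, where the constant $c_0$ makes its trace at most $1/2$. Set $x=c'x_*$ and $\Gamma=\Gamma^{(N)}+x\otimes x$. By (\ref{mono}) and Lemma \ref{powers},
\[
s_{N+1}(w)\ge c\sum_t|w_t|N^{-2(q-t)-1}.
\]
For a small constant $c'$ we therefore have $\tr\Gamma\le1$ and $x\in\M_N$. If $x$ is a multiple of $e_k$, define $\theta$ by $\ip{\theta}{z}=\kappa_k^pz_k$. Then $(\Sigma,\theta)\in\mathcal P(p,q)$ for all $\Sigma\preceq\Gamma$, and $B(N)\ge\|x\|_p^2\ge cN^{-a}$. Since $\Phi_n\ge\min\{B(N),\sigma^2N/n\}$, Theorem \ref{main}(i) gives the claim.

\emph{Unrestricted predictors.} The upper bound is the case $T=\{p\}$. For the lower bound let $a=2(q-p)+1$, with $N$ as above. Take $X=cN^{-q-1/2}\sum_{N<k\le2N}z_ke_k$ and slopes supported on these coordinates with $\ip{\theta}{X}=\beta\cdot z$, $\beta\in\{\pm\delta\}^N$. These pairs lie in $\mathcal P(p,q)$ when $\delta^2$ is a small multiple of $1/n$. Fact 5 gives a risk of at least $cN/n$.
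\end{proof}

\begin{proof}[Proof of Corollary \ref{nogain}]
The operator $\Gamma_\nu^{1/2}Q_w\Gamma_\nu^{1/2}$ is diagonal with entries $\sum_tw_t\kappa_k^{2(t-\nu)}$. By (\ref{EY}), (\ref{mono}) and Lemma \ref{powers},
\[
s_{N+1}(w)\asymp\sum_t|w_t|N^{2(t-\nu)}\qquad(N\ge1).
\]
As $2(t-\nu)<-1$, $\mathbf{A2}$ holds with $K$ independent of $n$, both for $T$ and for $\{t_-\}$.

A curve masked for $T$ is masked for $\{t_-\}$. Conversely, if $x$ is masked for $\{t_-\}$ at level $N\ge1$, then $\|x\|_\nu^2\le c_2$ and $\|x\|_{t_-}^2\le CN^{2(t_--\nu)}$. Interpolation gives $\|x\|_t^2\le CN^{2(t-\nu)}$ for $t_-\le t\le q$. So a constant multiple of $x$ is masked for $T$. The two sequences $B$ are thus comparable, and they tend to $0$ (take $t=q$). Theorem \ref{main}(ii) concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{neg}]
On the range of $\Gamma$, the eigenvalues of $A_w$ are $w_1$ and the $n$ numbers $w_1+w_2\pi^2(k-1)^2$, $n^2<k\le n^2+n$. If $w\ge0$, all of them are at least $w_1=\ip{Q_we_1}{e_1}$. So for nonnegative weights $e_1$ is masked at every level $N\le n$, and $\Phi_n=1$. Theorem \ref{main}(i) with the single form $Q_w$ gives the last assertion.

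Now take $w=(n^4,-\pi^{-2})$. The first eigenvalue is $n^4$ and the others are at most $3n^3$ in absolute value, so $\rho_1(w)\le18n^3$. A curve $x\in\M_{1,\ell}$ lies in the range of $\Gamma$ and has $\sum x_k^2\le1$. Hence $n^4x_1^2-3n^3\le18n^3$ and $B_\ell(1)\le21/n$. Proposition \ref{upper} gives the rate $1/n$.
\end{proof}

\end{document}
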